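# Average Case Analysis of Wholist When the Distribution Is Unknown: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sarrett and Pazzani gave a formula for the expected accuracy of the Wholist algorithm. It requires the probability of every feature to be known, and they proposed removing this assumption by estimation from the training data. We do so, and determine how far ahead the accuracy can then be predicted.

Suppose there are $d$ features, $n$ positive examples have been seen, and the accuracy after $m\ge n$ positive examples is wanted, with $d/m\to\infty$. There is a sharp threshold at $\ln d=\Theta(m/n)\ln(d/m)$, where the function $\Theta$ is given by an extremal problem for subharmonic functions. On one side the accuracy can be predicted with vanishing error for every distribution with independent features. On the other side no procedure can tell accuracy near 0 from accuracy near 1. We also show that $4t/\pi^2\le\Theta(t)\le 4t/\pi^2+2$.

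KEYWORDS: Machine Learning, Average Case Analysis, Learning Curves, Minimax Estimation, Potential Theory

## 1 Introduction

Wholist learns a conjunction by starting with all features and deleting each one that is missing from some positive example. Suppose feature $j$ is missing from a positive example with probability $q_j$, independently of the other features. After $m$ positive examples, a new positive example is classified correctly with probability

$$A_q(m)=\prod_{j=1}^d\bigl(1-q_j(1-q_j)^m\bigr).$$

Let $\Pr(S)$ be the probability that a training example is positive. The main theorem of Sarrett and Pazzani [1, Theorem 1] gives the expected accuracy after $N$ training examples as

$$\mathrm{Acc}(N)=\sum_{m=0}^N\binom Nm\Pr(S)^m(1-\Pr(S))^{N-m}A_q(m).\tag{1}$$

To evaluate (1), one must know which features are irrelevant, their probabilities, and $\Pr(S)$. A learner knows none of these, and substituting observed frequencies can give the wrong limit (Section 4).

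This paper has three aims:

1. Predict the accuracy from a smaller sample, with no knowledge of these quantities (Theorems 1 and 3).
2. Prove that no method can predict further, even in the leading constant (Theorems 2 and 3).
3. Find the resulting prediction horizon in terms of the number of features (Theorem 4).

For example, if $d=o(n\ln n)$, then $n$ positive examples suffice to predict any point of the learning curve. If $d/(n\ln n)\to\infty$ and $d=n^{1+o(1)}$, prediction first becomes impossible at

$$m=\Bigl(\frac{\pi^2}{4}+o(1)\Bigr)\frac{n\ln n}{\ln\bigl(d/(n\ln n)\bigr)}.$$

Section 2 sets up the problem and Section 3 proves the threshold. Section 4 draws consequences, and Section 5 discusses earlier work.

## 2 An Overview of the Approach

### 2.1 Framework for Prediction

A *predictor* receives $n$ positive examples and a target size $m$. It returns a number $\hat A$ and may be randomized. The best achievable error is

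$$R(n,m,d)=\inf_{\hat A}\ \sup_{q\in[0,1]^d}\mathbb E\,|\hat A-A_q(m)|.$$

Relevant features have $q_j=0$, so the supremum includes all target concepts. The constant answer $1/2$ shows that $R\le 1/2$. Adding features with $q_j=0$ shows that $R$ is nondecreasing in $d$. Samples that also contain negative examples are treated in Section 3.5.

### 2.2 The Threshold Function

Write $\zeta=\xi+i\eta$ and $y_+=\max(y,0)$, and put

$$\varphi(\xi)=(1-\xi^2)_+,\qquad \beta(\zeta)=2\eta^2+\tfrac12(1-|\zeta|^2)_+^2 .$$

Let $\mathcal V$ be the set of subharmonic functions on $\mathbb C$ that equal $\varphi$ on $\mathbb R$. For $t\ge1$ define

$$\Theta(t)=2\inf_{v\in\mathcal V}\ \sup_{\zeta\in\mathbb C}\Bigl(v(\zeta)-\frac{\beta(\zeta)}t\Bigr).$$

Here is why this function appears. The accuracy is close to $e^{-M}$, where

$$M=\frac1m\sum_j s_je^{-s_j},\qquad s_j=mq_j .$$

We estimate $M$ by summing a statistic over the features, and the mean of that statistic is an entire function of $s_j$. This function must approximate $se^{-s}$ in *relative* error until $se^{-s}$ falls to about $m/d$. On a logarithmic scale, with $s=\zeta^2\ln(d/m)$, this requirement becomes $v=\varphi$ on $\mathbb R$. The variance of the statistic is governed by how far $v$ rises above $\beta/t$.

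### 2.3 Assumptions

- The target is a conjunction of features, and examples are independent and identically distributed.
- Features occur independently within positive examples, as in [1]. Section 4 shows that this cannot be dropped.
- Unless stated otherwise, limits are taken along any sequence of triples $(n,m,d)$ with $n\to\infty$, $m\ge n$ and $d/m\to\infty$.

## 3 The Predictor and Its Analysis

### 3.1 PREDICT

The predictor is built from an entire function $H$ that approximates $se^{-s}$. It will be supplied by Lemma 5.

```
Input:  n positive examples, a target size m, an entire function H.
Output: A prediction of the accuracy after m positive examples.

PREDICT(examples, m, H)
  begin
    Let n' = n - n^(2/3) and t' = m/n';
    Let g(k) = the k-th derivative of exp(z) H(t'z) at z = 0;
    For each feature j
        Draw n_j independently from the Poisson law with mean n';
        Let K_j = the number of examples lacking feature j
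                  among the first min(n_j, n);
    Let Mhat = (g(K_1) + ... + g(K_d))/m;
    Return exp(-max(Mhat, 0));
  end.
```

### 3.2 Threshold Model

We use the following notation.

- $t=m/n$ and $\ell=\ln(d/m)$. In Lemmas 2–6, $t$ is a free real parameter.
- $p_z(k)=e^{-z}z^k/k!$ for $z\in\mathbb C$, and $p_\nu(k)=\int p_\lambda(k)\,d\nu(\lambda)$ for a signed measure $\nu$.
- $[\lambda]$ is the unit mass at $\lambda$.
- $P$ is the Poisson integral of $\varphi$, extended evenly in $\eta$. It is continuous, lies in $[0,1]$, and equals $\varphi$ on $\mathbb R$.
- $\psi(\zeta)=2|\eta|-\ln(\xi^2+(1+|\eta|)^2)$.
- $C$ denotes constants that do not depend on $n,m,d,q$, or on the large parameter $L$ below.

Standard facts about subharmonic functions can be found in [2]. We use one repeatedly. Suppose a continuous function is even in $\eta$, harmonic off $\mathbb R$, and $C^1$ up to $\mathbb R$ from above, with $\partial_\eta\ge0$ there. Then it is subharmonic. Finitely many exceptional real points are allowed, since they are removable.

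For $\psi$ this derivative is $2-2/(1+\xi^2)$, so $\psi$ is subharmonic. Also

$$\psi(\zeta)\le 2|\eta|-\ln(1+|\zeta|^2),\quad\text{with equality on }\mathbb R.\tag{2}$$

For $\lambda_0>0$ and $z=\lambda_0\zeta^2$, direct expansion gives

$$\lambda_0\beta(\zeta)=\begin{cases}|z-\lambda_0|^2/(2\lambda_0),&|z|\le\lambda_0,\\ |z|-\operatorname{Re}z,&|z|\ge\lambda_0.\end{cases}\tag{3}$$

Finally, for $\eta>0$,

$$\partial_\eta P=\frac1\pi\operatorname{Re}\int_{-1}^1\frac{-2y}{y-\zeta}\,dy=-\frac4\pi-\frac2\pi\operatorname{Re}\Bigl(\zeta\operatorname{Log}\frac{\zeta-1}{\zeta+1}\Bigr).\tag{4}$$

**Lemma 1** *Let $u$ be subharmonic on $\mathbb C$, with $u\le\varphi$ on $\mathbb R$ and $u\le C_0$ for $|\eta|\le1$. For real $x$ and $|\zeta-x|\le1$,*
$$u(\zeta)\le\varphi(x)+\sqrt2\max(2,C_0)\,|\zeta-x|^{1/2}.$$

Proof: On the upper half of the unit disc about $x$, the harmonic function $h=\operatorname{Re}\sqrt{-i(\zeta-x)}$ lies between $|\zeta-x|^{1/2}/\sqrt2$ and $|\zeta-x|^{1/2}$. Since $\varphi$ is nonnegative and 2-Lipschitz, $u\le\varphi(x)+\sqrt2\max(2,C_0)h$ on the boundary. The maximum principle gives the same bound inside. The lower half is symmetric. □

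**Lemma 2** *For each $\varepsilon\in(0,1)$ there are $x\in(0,1)$ and $\delta>0$ with the following property. If $t\ge\pi$ and $u$ is subharmonic, with $u\le\varphi$ on $\mathbb R$ and $u\le(1-\varepsilon)2t/\pi^2+\beta/t$ on $\mathbb C$, then $u(x)\le\varphi(x)-\delta$.*

Proof: Put $c=(4-2\varepsilon)/\pi$. On the lines $|\eta|=t/\pi\ge1$ we have $\beta=2\eta^2$, so $u\le c|\eta|$ there. The function $u$ is bounded above between these lines. The maximum principle in the two strips $0<\pm\eta<t/\pi$ therefore gives $u\le P+c|\eta|$ for $|\eta|\le1$.

By (4), $P=1-4|\eta|/\pi+O(|\zeta|^2)$ near 0. Hence the mean of $P+c|\eta|$ over a suitable small circle about 0 is less than $1=\varphi(0)$. By continuity, its mean over the circle of the same radius about some small $x>0$ equals $\varphi(x)-\delta$ with $\delta>0$. This mean is an upper bound for $u(x)$. □

**Lemma 3** *The function $\Theta$ is continuous and strictly increasing on $[1,\infty)$, and*
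$$\max\Bigl(2-\frac1t,\ \frac{4t}{\pi^2}\Bigr)\le\Theta(t)\le\min\Bigl(t,\ \frac{4t}{\pi^2}+2\Bigr).$$
*In particular, $\Theta(t')/\Theta(t)\to1$ whenever $t,t'\ge1$ and $t'/t\to1$.*

Proof: Evaluation at $\zeta=0$ gives $\Theta(t)\ge2-1/t$. This is at least $4t/\pi^2$ on $[1,\pi]$, by concavity and the values at the endpoints. For $t\ge\pi$, Lemma 2 gives $\Theta(t)\ge4t/\pi^2$.

Let $v_0=\operatorname{Re}(1-\zeta^2)$ on the square $|\xi|+|\eta|\le1$, and let $v_0=2|\eta|$ elsewhere. This function is continuous and everywhere at least $2|\eta|$. It equals $\max(\operatorname{Re}(1-\zeta^2),2|\eta|)$ for $|\eta|<1$, and it equals $2|\eta|$ for $|\eta|\ge1$. So the sub-mean inequality holds at every point, and $v_0\in\mathcal V$.

Put $y=|1-\zeta^2|$ on the square and $y=2|\eta|$ outside it. In both cases $v_0-\beta/t\le y-y^2/(2t)\le t/2$. Thus $\Theta(t)\le t$.

Let $v_1=P+4|\eta|/\pi$. By (4), its upward derivative at a real point $x\ne\pm1$ is $\frac{2x}\pi\ln\bigl|\frac{x+1}{x-1}\bigr|\ge0$. So $v_1\in\mathcal V$, and
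$$v_1-\beta/t\le1+4|\eta|/\pi-2\eta^2/t\le1+2t/\pi^2 .$$

The set $\mathcal V$ is convex, and $\sup(v-y\beta)$ is jointly convex in $(v,y)$. Hence $\Theta(1/y)$ is convex on $(0,1]$. By the bounds just proved, it is continuous at $y=1$ and has its unique minimum there. It is therefore continuous and strictly decreasing in $y$. □

**Lemma 4** *Let $\tau\in(1,\infty]$ and $\varepsilon\in(0,1)$. There are $x\in(0,1)$ and $0<\delta\le\varphi(x)$ such that the following holds for all $t$ in a neighborhood of $\tau$. If $u$ is subharmonic, with $u\le\varphi$ on $\mathbb R$ and $u\le(1-\varepsilon)\Theta(t)/2+\beta/t$ on $\mathbb C$, then $u(x)\le\varphi(x)-2\delta$.*

Proof: For $\tau=\infty$ this follows from Lemmas 2 and 3.

For finite $\tau$, put $a=(1-\varepsilon/2)\Theta(\tau)/2$ and choose $t_0\in(1,\tau)$ with $2a<\Theta(t_0)$. Consider the family of all subharmonic $u$ with $u\le\varphi$ on $\mathbb R$ and $u\le a+\beta/t_0$. For $t$ near $\tau$, it contains every function in the statement.

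Let $V$ be the upper semicontinuous regularization of the supremum of this family. It is subharmonic, nonnegative, invariant under $\zeta\mapsto-\zeta$, and at most $a+\beta/t_0$. Lemma 1 applies uniformly to the family, so $V\le\varphi$ on $\mathbb R$.

Since $2a<\Theta(t_0)$, we have $V\notin\mathcal V$. Thus $\{x\in\mathbb R:V(x)<\varphi(x)\}$ is a nonempty open symmetric subset of $(-1,1)$. Choose a positive $x$ in it and take $\delta$ small. □

### 3.3 PREDICT Model

We now turn a function in $\mathcal V$ into a predictor. The tool is Hörmander's theorem [3, Theorem 4.4.2] in one variable. It says that if $\Phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\Phi}<\infty$, then $\bar\partial J=f$ has a solution with
$$\int|J|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\le C\int|f|^2e^{-\Phi},$$
where $C$ is absolute and the integrals are with respect to area.

**Lemma 5** *Let $v\in\mathcal V$ be nonnegative, even in $\xi$ and in $\eta$, and bounded on $|\eta|\le1$. Let $0<\alpha<1/10$, and put*
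$$v^\alpha(\zeta)=\sup_{|\zeta'-\zeta|\le2\alpha}v(\zeta')+2\alpha|\eta|+\alpha .$$
*There are $C,\delta>0$ such that for every large $L$ there is an entire function $H$, real on $\mathbb R$ and with $H(0)=0$, satisfying*
$$|H(s)-se^{-s}|\le e^{-\delta L}se^{-s}+e^{-(1-7\alpha)L}\qquad(s\ge0),\tag{5}$$
$$|H(L\zeta^2)|\le\frac{CL}{1+|\zeta|^2}\,e^{L(v^\alpha(\zeta)-1)}\qquad(\zeta\in\mathbb C).\tag{6}$$

Proof: *The weight.* Let $\rho$ be a smooth even probability density supported in $[-\alpha,\alpha]$, with variance $\sigma^2\le\alpha^2$. Put
$$W(\zeta)=\int v(\zeta+y)\rho(y)\,dy,\qquad U=W+\sigma^2+\alpha|\eta| .$$
Then $U$ is nonnegative and subharmonic. For real $x$ we have $U(x)\ge1-x^2$, with equality when $|x|\le1-\alpha$. When $|x|\ge1-\alpha$ we have $U(x)\le5\alpha$.

We claim that $W(\xi+i\eta)\ge W(\xi)-C\eta^2$ for $|\xi|\le3$ and $|\eta|\le1$. The radial mollifications of $v$ are smooth, subharmonic, even in $\eta$ and uniformly bounded on compact sets, and they decrease to $v$. Let $W_k$ be their horizontal averages against $\rho$. Moving two derivatives onto $\rho$ gives $|\partial_\xi^2W_k|\le C$ on this rectangle. Subharmonicity then gives $\partial_\eta^2W_k\ge-C$, and evenness gives $\partial_\eta W_k=0$ on $\mathbb R$. Integrating twice and passing to the limit proves the claim.

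Consequently there is $h\in(0,1/2]$ such that
$$U-\operatorname{Re}(1-\zeta^2)\ge\alpha|\eta|/2\qquad\text{for }|\xi|\le3,\ |\eta|\le2h .$$
Where also $|\xi|\ge2$, the left side is at least 2.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in this last rectangle and equal to 1 for $|\xi|\le2$, $|\eta|\le h$. Put $\delta=\alpha h/6$. Then $U-\operatorname{Re}(1-\zeta^2)$ is nonnegative on the support of $\chi$, and at least $3\delta$ on the support of $\bar\partial\chi$.

*The entire function.* Write $\|f\|^2=\int|f|^2e^{-2LU-6\psi}(1+|\zeta|^2)^{-2}$. Hörmander's theorem gives $J$ with
$$\bar\partial J=e^{L(1-\zeta^2)}\bar\partial\chi,\qquad\|J\|\le Ce^{-3\delta L}.$$
The function $G=\chi e^{L(1-\zeta^2)}-J$ is entire, and $\|G\|\le C$.

Apply Lemma 1 to $v$ and average against $\rho$. This gives $0<r\le\min(\alpha,h)$ such that $U\le U(x)+\delta$ on the disc of radius $r$ about every real $x$. If $f$ is holomorphic on the disc of radius $r$ about $\zeta$, the mean value inequality and (2) give
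$$|f(\zeta)|\le C\|f\|\,(1+|\zeta|^2)^{-2}\exp\Bigl(6|\eta|+L\sup_{|\zeta'-\zeta|\le r}U(\zeta')\Bigr).$$
Apply this to $G$, and also to $J$, which is holomorphic where $\chi=1$. For real $x$ and $L\ge6/\alpha$ we obtain
$$|G(x)-e^{L(1-x^2)}|\le Ce^{-2\delta L}e^{L(1-x^2)}\qquad(|x|\le1-\alpha),$$
$$|G(x)|\le C(1+x^2)^{-2}e^{6\alpha L}\qquad(|x|\ge1-\alpha),$$
$$|G(\zeta)|\le C(1+|\zeta|^2)^{-2}e^{Lv^\alpha(\zeta)}\qquad(\zeta\in\mathbb C).$$

Replace $G$ by the average of the four functions $G(\pm\zeta)$ and $\overline{G(\pm\bar\zeta)}$. The three bounds persist, and $G$ is now even and real on $\mathbb R$. So $H(L\zeta^2)=L\zeta^2e^{-L}G(\zeta)$ defines an entire function $H$, real on $\mathbb R$ and zero at 0.

The third bound gives (6). The first gives (5) for $s\le(1-\alpha)^2L$. For larger $s$, both $|H(s)|$ and $se^{-s}$ are at most $CLe^{-(1-6\alpha)L}$, which gives (5) for large $L$. □

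**Lemma 6** *Let $L,t\ge1$. Let $H$ be entire and real on $\mathbb R$, with $H(0)=0$ and*
$$|H(L\zeta^2)|\le Q(1+|\zeta|^2)^{-1}e^{L\beta(\zeta)/t}.$$
*Let $g(k)$ be the $k$-th derivative of $e^zH(tz)$ at 0. If $K$ is Poisson with mean $s/t$, then*
$$\mathbb E\,g(K)=H(s),\qquad\mathbb E\,g(K)^2\le CQ^2L^2(1+se^{L-s}),$$
*where $C$ is absolute.*

Proof: The first identity is the Taylor series of $e^zH(tz)$ at $z=s/t$. For the second, put $\lambda_0=L/t$ and $\lambda=s/t$, and note that $g(0)=0$. We use Cauchy's estimate, identity (3), and the bound $k!\le e\sqrt k\,(k/e)^k$.

If $k\ge\lambda_0$, then $|e^zH(tz)|\le Qe^k/(1+k/\lambda_0)$ on $|z|=k$. Hence
$$|g(k)|\le \frac{eQ\sqrt k}{1+k/\lambda_0}\le eQ\sqrt L.$$

If $1\le k<\lambda_0$, then $|e^zH(tz)|\le Qe^{(k+\lambda_0)/2}$ on $|z|=\sqrt{k\lambda_0}$. Hence
$$g(k)^2\le Q^2k!^2(k\lambda_0)^{-k}e^{k+\lambda_0}\le \frac{eQ^2\sqrt L}{p_{\lambda_0}(k)}.$$
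For these $k$, the ratio $p_\lambda(k)/p_{\lambda_0}(k)$ is at most 1 when $\lambda\ge\lambda_0$. When $\lambda\le\lambda_0$, it is at most $(\lambda/\lambda_0)e^{\lambda_0-\lambda}\le se^{L-s}$. There are fewer than $L$ such $k$, and summing proves the bound. □

**Lemma 7** *(a) For real $y$ and $M\ge0$, we have $|e^{-y_+}-e^{-M}|\le4|y-M|/(1+M)$.*

*(b) Suppose $d\ge m\to\infty$, $(\ln d)^2=o(m)$ and $|m'-m|\ln d=o(m)$. With $M=\sum_jq_je^{-mq_j}$, we have $A_q(m')-e^{-M}\to0$ uniformly in $q$.*

Proof: (a) If $y\ge M/2$, the left side is at most $e^{-M/2}|y-M|$. Otherwise it is at most $\min(1,M)\le2M/(1+M)$, and $M\le2|y-M|$.

(b) The features with $q_j>3(\ln d)/m$ change each of $A_q(m')$ and $e^{-M}$ by at most $1/d$, once $m'\ge 2m/3$. For the other features, uniformly,
$$-\ln\bigl(1-q_j(1-q_j)^{m'}\bigr)=(1+o(1))\,q_je^{-mq_j}.$$
Finally, $e^{-(1+o(1))y}-e^{-y}\to0$ uniformly in $y\ge0$. □

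We can now prove the first half of the threshold.

**Theorem 1** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$, $m\ge n$ and $d/m\to\infty$. If*
$$\ln d\ge(1+\varepsilon)\,\Theta(m/n)\ln(d/m),$$
*then $R(n,m,d)\to0$.*

Proof: Since $\Theta\ge1$, we have $\ln m=\ln d-\ell\ge\frac{\varepsilon}{1+\varepsilon}\ln d$. Lemma 3 gives $t=O(\ln d)=O(\ln m)$. Hence $\ln d=O(\ln n)$.

In PREDICT, a Chernoff bound shows that some $n_j$ exceeds $n$ with probability at most $d\exp(-n^{1/3}/C)=o(1)$. We may therefore analyze the version that reads $n_j$ examples from an infinite sample. In that version the $K_j$ are independent Poisson variables with means $n'q_j=s_j/t'$. Here $t'\ge1$ and $t'/t\to1$.

It suffices to treat subsequences on which $t\to\tau\in[1,\infty]$. Put $a=(1+\varepsilon/2)\Theta(t)/2$. We claim that there is a fixed $v$ as in Lemma 5 such that, for every small enough fixed $\alpha$, eventually
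$$v^\alpha\le a+\beta/t'.\tag{7}$$

*Case 1: $\tau<\infty$.* By Lemma 3, choose $t_0>\tau$ and $v\in\mathcal V$ with
$$v\le(1+\varepsilon/4)\Theta(\tau)/2+\beta/t_0.$$
Replace $v$ by the maximum of 0 and the four functions $v(\pm\xi\pm i\eta)$. This preserves the bound and meets the hypotheses of Lemma 5. For $|\zeta'-\zeta|\le2\alpha$ we have $\beta(\zeta')\le\beta(\zeta)+C\alpha(1+|\eta|)$, and also $|\eta|\le1+\beta$. Thus
$$v^\alpha\le(1+\varepsilon/4)\Theta(\tau)/2+\beta/t_0+C\alpha(1+\beta),$$
with $C$ absolute. This gives (7).

*Case 2: $\tau=\infty$.* Take $v=P+4|\eta|/\pi$. Then
$$v^\alpha\le2+(4/\pi+2\alpha)|\eta|\le2+(4/\pi+2\alpha)^2t'/8+\beta/t'.$$
Since $a\ge(1+\varepsilon/2)2t/\pi^2$, this gives (7).

Put $L=\ell/(1-8\alpha)$. Choose $\alpha$ so small that, in addition, $2aL\le(1-c)\ln d$ for a constant $c>0$. Take $H$ from Lemma 5. By (6) and (7), Lemma 6 applies with parameter $t'$ and $Q=CLe^{(a-1)L}$.

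By (5), the statistic $\hat M=\frac1m\sum_jg(K_j)$ satisfies
$$|\mathbb E\hat M-M|\le e^{-\delta L}M+e^{\ell-(1-7\alpha)L}=e^{-\delta L}M+e^{-\alpha L}.$$
By Lemma 6 and the inequality $d\le me^L$,
$$\operatorname{Var}\hat M\le\frac{CL^4e^{2(a-1)L}(d+me^LM)}{m^2}\le\frac{CL^4e^{2aL}}{d}(1+M)\le CL^4d^{-c}(1+M).$$
Since $L\to\infty$ and $L=O(\ln d)$, we get $\mathbb E|\hat M-M|=o(1+M)$ uniformly in $q$. The two parts of Lemma 7 finish the proof. □

### 3.4 Lower Bound Results

In this section we assume $\ln d\le(1-\varepsilon)\Theta(t)\ell$. Since $\ln d\ge\ell$, this forces $t\ge\Theta(t)\ge1/(1-\varepsilon)$. Passing to a subsequence, suppose $t\to\tau\in(1,\infty]$. Take $x$ and $\delta$ from Lemma 4, applied with $\varepsilon/2$.

We extend the notation as follows.

- $\lambda_0=\ell/t$, $\lambda_*=\lambda_0x^2$ and $T=e^{\delta\ell}$.
- $w(\lambda)=\max(1,e^{\ell-t\lambda})$ and $w_*=w(\lambda_*)$. Thus $w(\lambda_0\xi^2)=e^{\ell\varphi(\xi)}$ and $T\le w_*\le e^\ell$.
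- $B$ is the probability measure $\sum_{j\ge0}\frac{[\lambda_0+j]}{(j+1)(j+2)}$. Note that $w=1$ on its support.

The next lemma says that many features with rate $\lambda_*$ can be imitated in the sample by features that cause few errors.

**Lemma 8** *Eventually there is a finitely supported signed measure $\nu$ on $[0,\infty)$ with*
$$\int w\,d|\nu|\le1,\qquad\sum_{k\ge0}\frac{\bigl(Tp_{\lambda_*}(k)/w_*-p_\nu(k)\bigr)^2}{p_B(k)}\le\frac1d .$$

Proof: For $z\in\mathbb C$ and $\lambda=\lambda_0+j$, summing the exponential series gives
$$\sum_k\frac{|p_z(k)|^2}{p_B(k)}\le(j+1)(j+2)\sum_k\frac{|p_z(k)|^2}{p_\lambda(k)}=(j+1)(j+2)\,e^{|z-\lambda|^2/\lambda}.\tag{8}$$
In particular, $p_z/p_B\in L^2(p_B)$.

Suppose that no $\nu$ exists. Then $Tp_{\lambda_*}/(w_*p_B)$ has distance at least $d^{-1/2}$, in the real space $L^2(p_B)$, from the convex set of all $p_\nu/p_B$ with $\nu$ finitely supported and $\int w\,d|\nu|\le1$. By separation there is a unit vector $g$ such that $G(z)=\sum_kg(k)p_z(k)$ satisfies
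$$\frac{T\,G(\lambda_*)}{w_*}\ge d^{-1/2}+\sup_{\lambda\ge0}\frac{|G(\lambda)|}{w(\lambda)}.$$
The function $G$ is entire by (8). After dividing $g$ by the right side, we have
$$|G|\le w\ \text{ on }[0,\infty),\qquad G(\lambda_*)\ge w_*/T,\qquad\sum_kg(k)^2p_B(k)\le d .$$

We bound $G(z)$ by the Cauchy–Schwarz inequality and (8). If $|z|\le\lambda_0$, take $j=0$. Otherwise take $j$ with $\lambda=\lambda_0+j\in[|z|,|z|+1)$. In that case $j\le|z|+1$, and
$$\frac{|z-\lambda|^2}{2\lambda}=|z|-\operatorname{Re}z+\frac{(\lambda-|z|)^2}{2\lambda}\le|z|-\operatorname{Re}z+\frac12 .$$
By (3), both cases give
$$\ln|G(\lambda_0\zeta^2)|\le\tfrac12\ln d+\lambda_0\beta(\zeta)+\ln(1+\lambda_0|\zeta|^2)+2 .$$

Now define
$$u(\zeta)=\frac{\ln|G(\lambda_0\zeta^2)|+\psi(\sqrt{\lambda_0}\,\zeta)}{\ell}.$$
This function is subharmonic, and $u\le\varphi$ on $\mathbb R$. Put $t_1=t/(1+\ell^{-1/2})$. Using (2) and $2\sqrt{\lambda_0}|\eta|\le\sqrt\ell/2+2\lambda_0\eta^2/\sqrt\ell$, we find that eventually
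$$u\le\frac{\ln d}{2\ell}+o(1)+\frac\beta{t_1}\le\Bigl(1-\frac\varepsilon2\Bigr)\frac{\Theta(t_1)}2+\frac\beta{t_1}.$$

Since $t_1\to\tau$, Lemma 4 gives $u(x)\le\varphi(x)-2\delta$. On the other hand, $G(\lambda_*)\ge w_*/T$ gives $u(x)\ge\varphi(x)-\delta-\ln(1+\ell)/\ell$. These bounds are incompatible for large $\ell$. □

**Theorem 2** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$, $m\ge n$ and $d/m\to\infty$. If*
$$\ln d\le(1-\varepsilon)\,\Theta(m/n)\ln(d/m),$$
*then $R(n,m,d)\to1/2$.*

Proof: It suffices to treat subsequences as above. Let $\nu_+$ and $\nu_-$ be the positive and negative parts of the measure in Lemma 8. Put $D=d/\ell^2$ and
$$\mu_0=D(B+\nu_+),\qquad\mu_1=D\Bigl(B+\nu_-+\frac T{w_*}[\lambda_*]\Bigr).$$

Each measure defines a prior on $q$. Draw a Poisson point process with that intensity, and create a feature with $q=1-e^{-\lambda/n}$ for each point $\lambda$. Add features with $q=0$ until there are $d$, and permute the features at random. The total intensity is at most $3D$, so there are more than $d$ points with probability at most $3/\ell^2$. In that event set $q=0$.

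*The samples are indistinguishable.* A feature with rate $\lambda$ can be generated as follows. Draw a Poisson count with mean $\lambda$, throw that many balls uniformly into the $n$ examples, and make the feature absent from each example that is hit.

For $k\ge1$, let $Z_k$ be the number of points with count $k$. Apart from the exceptional event, the sample is obtained from $(Z_k)$ by a randomization that is the same for both priors. The $Z_k$ are independent Poisson variables with means $p_{\mu_0}(k)$ or $p_{\mu_1}(k)$. Both means are at least $Dp_B(k)$, so Lemma 8 gives
$$\sum_k\Bigl(\sqrt{p_{\mu_0}(k)}-\sqrt{p_{\mu_1}(k)}\Bigr)^2\le\sum_k\frac{(p_{\mu_0}(k)-p_{\mu_1}(k))^2}{Dp_B(k)}\le\frac Dd\to0 .$$
The Hellinger affinity of the two laws of $(Z_k)$ is thus at least $e^{-D/(2d)}$. Hence the total variation distance between the two laws of the sample tends to 0.

*Under $\mu_0$ the accuracy tends to 1.* Put $s=t\lambda$. For $\ell\ge1$,
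$$q(1-q)^m\le se^{-s}/m\le\ell\,w(\lambda)/d .$$
Since $\int w\,d\mu_0\le2D$, we get $\mathbb E(1-A_q(m))\le2/\ell$.

*Under $\mu_1$ the accuracy tends to 0.* The number of points at $\lambda_*$ is Poisson with mean at least $DT/w_*\ge mT/\ell^2\to\infty$. So with probability tending to 1 there are at least $DT/(2w_*)$ of them. Eventually $\lambda_*/n=\ell x^2/m\ge1/m$, so each has
$$q(1-q)^m\ge e^{-\ell x^2}/(2m)=w_*/(2d).$$
Thus $A_q(m)\le\exp(-T/(4\ell^2))\to0$ with probability tending to 1.

For any predictor, the expected errors under the two priors therefore sum to at least $1-o(1)$. □

The same two limits hold for $A_q(m')$ whenever $m\le m'\le(1+o(1))m$. The first holds because $A_q$ is nondecreasing. The second holds because replacing $m$ by $m'$ costs a factor $e^{-o(\ell)}$, which $T=e^{\delta\ell}$ absorbs.

### 3.5 Results for Mixed Samples

We return to formula (1), with $\Pr(S)$ also unknown.

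**Theorem 3** *Fix $\Pr(S)\in(0,1]$ and $\varepsilon\in(0,1)$. A predictor sees $N_0$ labeled examples. Let $N_0\to\infty$, $N\ge N_0$ and $d/N\to\infty$.*

*(a) If $\ln d\ge(1+\varepsilon)\Theta(N/N_0)\ln(d/N)$, then $\mathrm{Acc}(N)$ can be predicted with expected error $o(1)$, uniformly in the target and in $q$, without knowledge of $\Pr(S)$.*

*(b) If $\ln d\le(1-\varepsilon)\Theta(N/N_0)\ln(d/N)$, then every predictor has worst-case expected error at least $1/2-o(1)$, even if it knows $\Pr(S)$.*

Proof: The sum (1) puts weight $1-o(1)$ on the indices $m'$ with $|m'-N\Pr(S)|\le N^{2/3}$.

(a) Let $n$ be the number of positive examples seen, and put $m=\lceil nN/N_0\rceil$. With probability tending to 1, $|n-N_0\Pr(S)|\le N_0^{2/3}$. Every sequence of such triples $(n,m,d)$ eventually satisfies the hypothesis of Theorem 1 with $\varepsilon/2$. So $A_q(m)$ can be predicted with error $o(1)$, uniformly over these $n$.

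As in Theorem 1, $\ln d=O(\ln N_0)$. The indices $m'$ above satisfy $m'/m=1+O(N_0^{-1/3})$. Lemma 7(b) now gives $\mathrm{Acc}(N)-A_q(m)\to0$ uniformly.

(b) Reserve one relevant feature, and let negative examples lack all features. On the other $d-1$ features use the priors of Theorem 2, with
$$n=\lceil N_0\Pr(S)+N_0^{2/3}\rceil,\qquad m=\lfloor N\Pr(S)-N^{2/3}\rfloor.$$
Its hypothesis eventually holds with $\varepsilon/2$. With probability tending to 1, the labeled sample can be simulated from $n$ positive examples, so the priors remain indistinguishable. By the remark after Theorem 2, $\mathrm{Acc}(N)$ tends in probability to 1 under one prior and to 0 under the other. □

## 4 Using the Threshold to Compare Predictors

Let $d=d(n)$. Call $m^*=m^*(n)$ a *horizon* if, for every fixed $\varepsilon\in(0,1)$,
$$\sup_{m\le(1-\varepsilon)m^*}R(n,m,d)\to0\qquad\text{and}\qquad R(n,\lceil(1+\varepsilon)m^*\rceil,d)\to\tfrac12 .$$

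**Theorem 4** *Let $n\to\infty$. If $d=o(n\ln n)$, then $\sup_mR(n,m,d)\to0$. For larger $d$ the horizon is as follows.*

| Number of features | Horizon $m^*$ |
|---|---|
| $d/(n\ln n)\to\infty$ and $d=n^{1+o(1)}$ | $\dfrac{\pi^2}{4}\cdot\dfrac{n\ln n}{\ln(d/(n\ln n))}$ |
| $d=n^{1+\gamma+o(1)}$, with $\gamma>0$ fixed | $n\,\Theta^{-1}(1+1/\gamma)$ |
| $\ln d/\ln n\to\infty$ | $n$ |

Proof: First let $m<n$, with $d$ arbitrary. If $m\le\sqrt n$, split the sample into groups of size $m+1$, train and test Wholist in each group, and average the results.

If $\sqrt n<m<n$, use the Good–Turing statistic [4], [6]. Count the features absent from exactly one of the first $m+1$ examples, and divide by $m+1$. This statistic has mean $M'=\sum_jq_j(1-q_j)^m$ and variance at most $M'/(m+1)$. Each term of $M'$ is at most $1/m$, so $-\ln A_q(m)=(1+O(1/m))M'$. Lemma 7(a) gives error $o(1)$. From now on, $m\ge n$.

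Suppose $d=o(n\ln n)$. Along a subsequence, either $d/m\to0$ or $m=O(d)$. In the first case $A_q(m)\ge1-d/m\to1$. In the second, $t=o(\ln n)$. Increase the number of features to $\lceil me^{y}\rceil$, where
$$y=\max\bigl(\ln(d/m),\sqrt{(\ln n)/t}\bigr).$$
Then $y\to\infty$ and $ty\le\max(d/n,\sqrt{t\ln n})=o(\ln n)$. Since $\Theta(t)\le t$, Theorem 1 applies.

In the first row of the table, Lemma 3 gives $\Theta(t)\ell=4t\ell/\pi^2+o(\ln n)$. The function $t\ell=t\ln(d/(nt))$ is increasing for $t<d/(en)$. At $m\sim cm^*$, with $c>0$ fixed, it equals $(c+o(1))(\pi^2/4)\ln n$. In the second and third rows, $t$ is bounded, and $\ln d/\ell$ tends to $1+1/\gamma$ and to 1 respectively. Theorems 1 and 2 and Lemma 3 now give all three rows. □

For instance, with $d=n^{1.1}$ features the horizon is $n\,\Theta^{-1}(11)$, which lies between $22n$ and $28n$.

*Substituting frequencies.* Take $d=m=n$ and all $q_j=1/n$. The true accuracy tends to $\exp(-1/e)$. The formula evaluated at the observed frequencies tends to $\exp(-\mathbb E\,Ke^{-K})$, where $K$ is Poisson with mean 1. Since $\mathbb E\,Ke^{-K}=e^{1/e-2}\ne 1/e$, this method already fails at $m=n$.

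*Unbiased extrapolation.* The choice $H(s)=se^{-s}$ gives the Good–Toulmin type statistic $g(k)=tk(1-t)^{k-1}$ [5]. Fix $t>1$ and give all features $s_j=\ell+\ln\ell$, so that $M\to1$. Under Poisson sampling the variance of $\hat M$ is $e^{t\ell+o(\ell)}/d$. It can vanish only if $\ln d\ge(t-o(1))\ell$. For $t>2$ the variance also grows exponentially with $s_j$. Theorem 1 replaces the coefficient $t$ by $\Theta(t)$, which is never larger and is asymptotically smaller by the factor $\pi^2/4$.

*Dependent features.* Let $m\ge n$ and $d/m\to\infty$. If all irrelevant features have $q_j=1/m$, the accuracy tends to 0. Now replace each positive example, with probability $1/n$, by one that lacks every irrelevant feature. The expected accuracy becomes at least $1-1/e$. The two samples can be coupled to agree with probability tending to $1/e$. So without independence, no predictor has vanishing error anywhere in the range of Theorem 1.

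## 5 Previous Work

The average case model of [1] was developed further by Pazzani and Sarrett [7], and extended to $k$-CNF and $k$-DNF by Hirschberg, Pazzani and Ali [8]. Reischuk and Zeugmann [9] analyzed the mind changes, prediction errors and learning time of Wholist under binomial distributions. These analyses express the behavior of the algorithm in terms of the distribution. The problem of estimating the distribution during training is posed at the end of Section 5 of [1].

The closest technical work concerns unseen species and features. It begins with Good [4], Good and Toulmin [5], and Efron and Thisted [10]. Ayed, Battiston, Camerlenghi and Favaro [6] showed that the Good–Turing estimator is rate optimal for independent features at the current sample size, given a bound on $\sum_jq_j$.

Orlitsky, Suresh and Wu [11] showed that the number of new species can be predicted for a sample larger by a factor of order $\log n$, also in the model with independent features. Their upper and lower bounds on this factor agree up to a constant. Polyanskiy and Wu [12] found the minimax rate of the species problem for each fixed extrapolation ratio, up to logarithmic factors. Eriksson [13] studies observations that contain several species, possibly dependent.

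The scale $n\log n$ in Theorem 4 is therefore familiar from [11]. There are two main differences.

- Those extrapolation results bound an additive error on the scale of the total mass. Here $\sum_jq_j$ is unrestricted, and $M$ must be estimated to within $o(1+M)$. This brings in the third parameter $d$ and requires relative approximation, as in (5).
- We obtain a threshold with its exact constant, across which the minimax error jumps from 0 to $1/2$. To our knowledge, neither this threshold nor the function $\Theta$ has appeared before.

Several ingredients are borrowed. Linear statistics of Poisson counts, studied through their generating functions, are used in [10] and [11]. The duality between such statistics and pairs of indistinguishable priors comes from Donoho and Liu [14], Valiant and Valiant [15], and Polyanskiy and Wu [12]. The last of these also evaluate the resulting extremal problems by complex analysis. Correcting a cutoff by solving a $\bar\partial$-equation is a standard method of holomorphic approximation [3], [16]. Describing weighted approximation by an extremal subharmonic function is in the spirit of Saff and Totik [17].

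## 6 Conclusions

The expected accuracy of Wholist can be predicted without knowing the target, the feature probabilities, or the frequency of positive examples. When $d/m\to\infty$, the boundary of this prediction is $\ln d=\Theta(m/n)\ln(d/m)$. Just beyond it, the sample cannot distinguish almost perfect accuracy from almost total failure.

The results have limits. They are asymptotic, and we make no claim about the cost of computing the coefficients of PREDICT. We have characterized $\Theta$ and located it within an additive constant, but we have no closed form for it. We have also not determined the limiting error at the threshold itself, or the worst error along the curve when $d$ is of order exactly $n\ln n$.
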